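\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\K}{\mb{K}}
\newcommand{\aK}{\wt{\mb{K}}}
\newcommand{\bK}{\overline{\mb{K}}}
\newcommand{\bk}{\overline{\mb{k}}}
\newcommand{\A}{\mb{A}}
\newcommand{\F}{\mb{F}}
\newcommand{\G}{\mb{G}}
\newcommand{\I}{\mb{I}}
\newcommand{\Y}{\mb{Y}}
\newcommand{\bP}{\mb{P}}
\newcommand{\bH}{\mb{H}}
\newcommand{\bS}{\mb{S}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\q}{\overline{q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\inko}{\texttt{INK-Oracle}}
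\newcommand{\inke}{\texttt{INK-Estimate}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{A Short Analysis of Sequential Ridge Leverage Score Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential Nystr\"om methods approximate a growing kernel matrix with a small
dictionary of columns that is thinned at random as data arrive. They are
delicate to analyze, because the dictionary determines the probabilities with
which it is later thinned. Calandriello, Lazaric and Valko showed that their
algorithms \inko{} and \inke{} keep an accurate and small dictionary at every
step. Their proof, like those for related resparsification schemes, combines
the matrix Freedman inequality with a coupling and a matrix Chernoff bound on
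the quadratic variation. We give a proof that uses none of these. It rests on a
potential that depends only on the \emph{current} weights, and its only
external ingredient is the Golden--Thompson inequality. The algorithms are
unchanged, and the constant in the budget drops from $28$ to $16$. We also show
that the stated bound on the dictionary size fails in a degenerate regime of
almost zero effective dimension. We prove a bound that holds in all regimes and
implies the stated one outside that regime.
\end{abstract}

\section{INTRODUCTION}

Kernel ridge regression on $n$ samples works with an $n\times n$ kernel matrix,
which is often too large to keep in memory. Nystr\"om methods keep only some of
its columns. \citet{alaoui} showed that if these are drawn according to their
\emph{ridge leverage scores} (RLSs), then their number need only be
proportional to the \emph{effective dimension} of the matrix, up to a
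logarithm. \citet{ink} obtained the same reconstruction guarantee in one pass
over the matrix, and at all intermediate times. Their algorithm \inko{}
repeatedly reweights or discards stored columns using approximate scores, and
\inke{} computes those scores from the stored columns themselves.

This feedback makes the weights of different columns dependent. The same
obstacle appears in the streaming graph sparsifier of \citet{kelner}. The
shortest treatments of it that we know are those of \citet{pachocki} and
\citet{kyng}, and the proof in \cite{ink} adapts the former. All three proofs
have the same four stages. They compute the predictable quadratic variation of
the error martingale, dominate it by a sum of independent matrices through a
coupling, bound this sum by the matrix Chernoff inequality \cite{tropp12}, and
insert the result in the matrix Freedman inequality \cite{tropp11}. Both
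inequalities are derived in those references from Lieb's concavity theorem.
More recently, \citet{goranci} extended the Freedman approach to adversarially
chosen streams, for an algorithm that never revisits a sampling decision.

Our argument is closer to the analysis of pipage rounding by \citet{harvey}.
They follow a potential of the form $\Tr\exp(\sum_i\log\G_i)$, where $\G_i$ is
affine in the $i$th coordinate of the point being rounded. Since their process
moves two coordinates at once, they prove a new variant of Lieb's theorem to
control it. We borrow the form of this potential. We also borrow the idea of
bounding a logarithm below by a quadratic from empirical Bernstein
supermartingales (see \citet{wang}), and we apply the Golden--Thompson
inequality in the manner of \citet{ahlswede}.

\paragraph{Main contributions}
We reprove both theorems of \cite{ink}, replacing the four stages above by one
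half-page lemma (Lem.~\ref{lem:conc}). Two observations make this possible.
First, when a single weight changes, the old and new values of $\G_i$ commute,
so Golden--Thompson already shows that the potential is a supermartingale.
Second, the quadratic term in the potential is \emph{deterministically} bounded
in terms of the error itself, so there is no random variance to control. The
dictionary size follows from a scalar product martingale, without any
independence between columns. To keep the account self-contained, we also prove
all the linear algebra that is needed, including the guarantees of the two
estimators in \inke.

\section{BACKGROUND}

\textbf{Notation.}
Matrices and vectors are set in bold, $\preceq$ is the positive semidefinite
(PSD) order, $\|\cdot\|$ is the Euclidean or operator norm, and
$[n]=\{1,\dots,n\}$. Logarithms are natural.

\subsection{Nystr\"om Approximation and Ridge Leverage Scores}

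Fix $\gamma>0$ and a deterministic PSD kernel matrix $\K_n$ with positive
diagonal.\footnote{A zero column has score zero, is almost surely discarded on
arrival, and affects no other column. Such columns can therefore be skipped.}
Its leading $t\times t$ blocks $\K_t$ are revealed in order:
\[
\K_{t+1}=\begin{bmatrix}\K_t&\bk_{t+1}\\ \bk_{t+1}^\T&k_{t+1}\end{bmatrix}.
\]

\begin{definition}[\citet{alaoui}]
The RLS of column $i\in[t]$ and the effective dimension at time $t$ are
\[
\tau_{i,t}=\big[\K_t(\K_t+\gamma\I)^{-1}\big]_{ii},
\qquad
d_t=d_{\mathrm{eff}}(\gamma)_t=\sum_{i=1}^t\tau_{i,t}.
\]
\end{definition}

Given weights $b_1,\dots,b_t\ge0$, the \emph{dictionary} is
$\mathcal I_t=\{i\in[t]:b_i\neq0\}$ and its size is $Q_t=|\mathcal I_t|$. Let
$\bS_t\in\R^{t\times Q_t}$ have columns $\sqrt{b_i}\,\mb e_i$ for
$i\in\mathcal I_t$. The regularized Nystr\"om approximation is
\begin{equation}\label{eq:nystrom}
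\aK_t=\K_t\bS_t(\bS_t^\T\K_t\bS_t+\gamma\I)^{-1}\bS_t^\T\K_t\succeq\mb0 ,
\end{equation}
and for $\eps\in(0,1)$ the guarantee we want is
\begin{equation}\label{eq:goal}
\mb0\preceq\K_t-\aK_t
\preceq\frac{\gamma}{1-\eps}\K_t(\K_t+\gamma\I)^{-1}
\preceq\frac{\gamma}{1-\eps}\I .
\end{equation}

\subsection{Feature Space and a Trace Inequality}

As in \cite{squeak}, we express the scores in feature space. Write
$\K_n=\bPhi_n^\T\bPhi_n$ with
$\bPhi_n=[\bphi_1,\dots,\bphi_n]\in\R^{n\times n}$. Let $\bPhi_t$ consist of
the first $t$ columns, and set
\[
\A_t=\gamma\I+\bPhi_t\bPhi_t^\T=\gamma\I+\sum_{i=1}^t\bphi_i\bphi_i^\T .
\]
For any matrix $\F$ and any $\lambda>0$, the relation
$(\F\F^\T+\lambda\I)\F=\F(\F^\T\F+\lambda\I)$ gives
\begin{align}
(\F\F^\T+\lambda\I)^{-1}\F&=\F(\F^\T\F+\lambda\I)^{-1},\label{eq:push}\\
\I-\F(\F^\T\F+\lambda\I)^{-1}\F^\T&=\lambda(\F\F^\T+\lambda\I)^{-1}.
\label{eq:wood}
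\end{align}
By Eq.~\ref{eq:push}, $\K_t(\K_t+\gamma\I)^{-1}=\bPhi_t^\T\A_t^{-1}\bPhi_t$, and
therefore
\begin{equation}\label{eq:feature}
\tau_{i,t}=\bphi_i^\T\A_t^{-1}\bphi_i>0,
\qquad
d_t=n-\gamma\Tr\A_t^{-1}.
\end{equation}
Since $\A_t\preceq\A_{t+1}$, \emph{each score is nonincreasing in $t$ and the
effective dimension is nondecreasing}.

Beyond elementary linear algebra and Markov's inequality, we use only the
following classical fact.

\begin{proposition}[\citet{golden}, \citet{thompson}]\label{prop:gt}
Real symmetric matrices $\bH$ and $\mb D$ of the same size satisfy
$\Tr e^{\bH+\mb D}\le\Tr(e^{\bH}e^{\mb D})$.
\end{proposition}

\section{SEQUENTIAL SAMPLING WITH AN ORACLE}\label{sec:oracle}

We first suppose that approximate scores are supplied from outside.

\begin{definition}\label{def:oracle}
Let $\alpha,\beta\ge1$. The estimates requested at step $t$ are
\emph{accurate} if
\[
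\tau_{i,t}/\alpha\le\wt\tau_{i,t}\le\tau_{i,t}
\quad\text{for all } i\in\mathcal I_{t-1}\cup\{t\},
\qquad\text{and}\qquad
d_t\le\wt d_t\le\beta d_t .
\]
An \emph{$(\alpha,\beta)$-oracle} always returns accurate estimates.
\end{definition}

The estimates may be random and may depend on the whole past of the run. Each
coin tossed by the algorithm uses fresh randomness.

\subsection{The \inko{} Algorithm}

Alg.~\ref{alg:ink} is the algorithm of \cite{ink}. Its \texttt{Shrink} and
\texttt{Expand} steps apply the same rule to the old columns and to the new
one, so we write them as a single loop.

\begin{algorithm}[ht]
\caption{\inko{} \cite{ink}, with regularization $\gamma$ and budget $\q$}
\label{alg:ink}
\begin{algorithmic}[1]
\STATE $\mathcal I_0\leftarrow\emptyset$
\FOR{$t=1,\dots,n$}
  \STATE Read column $t$, and set $b_t\leftarrow1$ and $\wt p_{t,t-1}\leftarrow1$
  \STATE Request $\wt d_t$, and $\wt\tau_{i,t}$ for
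         $i\in\mathcal I_{t-1}\cup\{t\}$
  \FORALL{$i\in\mathcal I_{t-1}\cup\{t\}$}
    \STATE $\wt p_{i,t}\leftarrow\min\{\wt\tau_{i,t}/\wt d_t,\ \wt p_{i,t-1}\}$
    \WHILE{$b_i\ne0$ and $b_i\,\wt p_{i,t}\le1/\q$}
      \STATE Toss a coin: $b_i\leftarrow b_i+1$ with probability $b_i/(b_i+1)$,
             and $b_i\leftarrow0$ otherwise
    \ENDWHILE
  \ENDFOR
  \STATE Form $\mathcal I_t$, $\bS_t$ and $\aK_t$ (Eq.~\ref{eq:nystrom}) from
         the current weights
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of \inko}

\begin{theorem}\label{thm:oracle}
Let $\gamma>0$ and $\eps,\delta\in(0,1)$. Run Alg.~\ref{alg:ink} with an
$(\alpha,\beta)$-oracle and a budget
\begin{equation}\label{eq:budget}
\q\ge\frac{16\,\alpha\beta\,d_n}{\eps^2}\log\frac{4n}{\delta}.
\end{equation}
With probability at least $1-\delta$, simultaneously for all $t\in[n]$, the
matrix $\aK_t$ satisfies Eq.~\ref{eq:goal} and
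\begin{equation}\label{eq:size}
Q_t\le\frac72\,\q+\frac12\log\frac{2n}{\delta}.
\end{equation}
In particular, $Q_t\le8\q$ whenever
\begin{equation}\label{eq:nondeg}
\q\ge\frac19\log\frac{2n}{\delta},
\end{equation}
which follows from Eq.~\ref{eq:budget} unless $d_n<\eps^2/(144\alpha\beta)$.
\end{theorem}

\paragraph{Discussion}
Thm.~1 of \cite{ink} assumes $\gamma>1$ and has $28$ in place of $16$. It
writes the budget condition with a running index $t$. That condition becomes
stronger as $t$ grows, and the algorithm does not use $n$, so we may take $n$
to be the last time at which it holds.

That theorem also asserts $Q_t\le8\q$ without Eq.~\ref{eq:nondeg}, and in this
form it is false. Take $\K_9=\kappa\I$, the exact oracle, $\q=1$ and
$\delta=10^{-10}$. Since $d_9=9\kappa/(\kappa+\gamma)$, the budget condition
holds for small $\kappa$, with either constant. Here $\wt p_{i,t}=1/t$, so the
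columns survive step $9$ independently, each with probability
$\frac12\cdot\frac23\cdots\frac9{10}=\frac1{10}$. Hence $Q_9=9>8\q$ with
probability $10^{-9}>\delta$. The proof in \cite{ink} uses
$\exp(-e^2\q)\le\delta/(2t)$, which at $t=n$ implies Eq.~\ref{eq:nondeg}. We
therefore cover every case in which that step is valid. The remaining regime is
degenerate, since $d_n\le\eps$ implies that even the empty dictionary satisfies
Eq.~\ref{eq:goal}.

\medskip
The proof is in App.~\ref{app:main} and uses two lemmas, proved in
App.~\ref{app:oracle}. The first is the deterministic reduction of
\citet{alaoui}, written in feature space.

\begin{lemma}\label{lem:reduce}
Fix $t$ and let $\bP_i=\A_t^{-1/2}\bphi_i\bphi_i^\T\A_t^{-1/2}$ for $i\in[t]$.
Then $\|\bP_i\|=\tau_{i,t}$ and $\sum_i\bP_i\preceq\I$. If
$\sum_i(1-b_i)\bP_i\preceq\eps\I$, then $\aK_t$ satisfies Eq.~\ref{eq:goal}.
\end{lemma}

The second handles all the dependence between columns. Call a martingale with
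finitely many moves and values in $[0,\infty)^t$ a \emph{reweighting process}
if it starts at $(1,\dots,1)$ and each move changes at most one coordinate,
whose index is determined by the past.

\begin{lemma}\label{lem:conc}
Let $\mb b$ be the final value of a reweighting process.
\begin{enumerate}
\item[(a)] Let $r>0$, and let $\bP_1,\dots,\bP_t$ be deterministic $n\times n$
PSD matrices with $\sum_i\bP_i\preceq\I$. Suppose that
$|1-b_i|\,\|\bP_i\|\le r$ for all $i$ throughout the process. Then, for
$\eps\in(0,1)$,
\[
\Prob\Big(\lambda_{\max}\Big(\sum\nolimits_i(1-b_i)\bP_i\Big)\ge\eps\Big)
\le n\,e^{-\eps^2/(8r)}.
\]
\item[(b)] For deterministic $c_1,\dots,c_t\ge0$, we have
$\E\prod_i(1+c_ib_i)\le\exp(\sum_ic_i)$.
\end{enumerate}
\end{lemma}

Part (b) holds because the product is affine in each weight. Part (a) is its
matrix analogue, with the product replaced by
\[
\Tr\exp\Big(\sum\nolimits_i\log\big(\I+\theta(1-b_i)\bP_i\big)\Big).
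\]
The sum has one term per \emph{column}, whereas a quadratic variation has one
term per \emph{coin}. It therefore does not matter when, how often, or why a
column was reweighted.

\section{ESTIMATING THE SCORES AND THE EFFECTIVE DIMENSION}\label{sec:estimate}

\inke{} is Alg.~\ref{alg:ink} with the oracle replaced by the two estimators
below. The estimators and their guarantees are due to \cite{ink}.
App.~\ref{app:estimate} condenses the original proofs by deriving both from a
single inequality. In this section
\begin{equation}\label{eq:params}
\alpha=\frac{2-\eps}{1-\eps}=1+\frac1{1-\eps},
\qquad
\rho=\frac{\lambda_{\max}(\K_n)}{\gamma},
\qquad
\beta=\alpha^2(1+\rho).
\end{equation}
At $t=0$ the matrices $\K_0$ and $\aK_0$ are empty, quadratic forms in them are
zero, and Eq.~\ref{eq:goal} is vacuous.

\subsection{Leverage Scores}

Let $\mb k_{i,t+1}$ be the $i$th column of $\K_{t+1}$ and $k_i$ its $i$th
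entry. Define
\[
\bK_{t+1}=\begin{bmatrix}\aK_t&\bk_{t+1}\\ \bk_{t+1}^\T&k_{t+1}\end{bmatrix},
\qquad
\wt\tau_{i,t+1}
=\frac{k_i-\mb k_{i,t+1}^\T(\bK_{t+1}+\alpha\gamma\I)^{-1}\mb k_{i,t+1}}
{\alpha\gamma}.
\]

\begin{lemma}\label{lem:rls}
If $\aK_t$ satisfies Eq.~\ref{eq:goal}, then
$\tau_{i,t+1}/\alpha\le\wt\tau_{i,t+1}\le\tau_{i,t+1}$ for all $i\in[t+1]$.
\end{lemma}

\subsection{Effective Dimension}

Set $\wt d_0=0$ and $\wt d_{t+1}=\wt d_t+\alpha\wt\Delta_t$, where
$\wt\Delta_t=(u_t-\gamma v_t)/(\gamma+u_t)$ and
\[
u_t=k_{t+1}-\bk_{t+1}^\T(\aK_t+\alpha\gamma\I)^{-1}\bk_{t+1},
\qquad
v_t=\frac{(1-\eps)^2}{4}\big\|(\aK_t+\gamma\I)^{-1}\bk_{t+1}\big\|^2 .
\]

\begin{lemma}\label{lem:deff}
If $\aK_t$ satisfies Eq.~\ref{eq:goal}, then
$d_{t+1}-d_t\le\alpha\wt\Delta_t\le\beta(d_{t+1}-d_t)$.
\end{lemma}

\subsection{Analysis of \inke}

\begin{theorem}\label{thm:estimate}
Let $\gamma>0$ and $\eps,\delta\in(0,1)$, and take $\alpha,\beta$ from
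Eq.~\ref{eq:params}. Run \inke{} with a budget satisfying Eq.~\ref{eq:budget}.
With probability at least $1-\delta$, Eqs.~\ref{eq:goal} and~\ref{eq:size} hold
for all $t\in[n]$. Under Eq.~\ref{eq:nondeg}, on the same event $Q_t\le8\q$ for
all $t$, and the algorithm uses $\mathcal O(n^2\q^2+n\q^3)$ time and
$\mathcal O(n\q)$ space.
\end{theorem}

\paragraph{Discussion}
This is Thm.~2 of \cite{ink}, with the same changes as in
Thm.~\ref{thm:oracle}. The smallest admissible budget is of order
$\alpha\beta d_n\eps^{-2}\log(4n/\delta)$. Substituting it gives the
complexities listed there in terms of $\rho$ and $d_n$, which treat $\eps$ as a
constant and omit the logarithm. The regression risk bound of
\cite[Cor.~1]{ink} is a deterministic consequence of Eq.~\ref{eq:goal}, so it
carries over unchanged.

\section{CONCLUSION}

The guarantees of sequential RLS sampling follow from two potentials of the
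current weights, a trace exponential for accuracy and a product for size. The
accuracy argument needs only that weights change one at a time, without bias,
and within a deterministic range. For this reason it also covers the
resparsification games of \cite{pachocki,kyng}, as we note at the end of
App.~\ref{app:oracle}. Like the analysis of \cite{ink}, it requires the data to
be fixed independently of the coins. We have not treated streams that react to
the dictionary, such as those studied in \cite{goranci}.

\appendix

\section{Proofs of the lemmas of Section~\ref{sec:oracle}}\label{app:oracle}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Eq.~\ref{eq:feature} gives $\|\bP_i\|=\tau_{i,t}$, and
$\sum_i\bP_i=\I-\gamma\A_t^{-1}\preceq\I$. Let
$\wt\A=\gamma\I+\sum_{i\le t}b_i\bphi_i\bphi_i^\T$. By Eq.~\ref{eq:wood} with
$\F=\bPhi_t\bS_t$,
\[
\K_t-\aK_t
=\bPhi_t^\T\big(\I-\F(\F^\T\F+\gamma\I)^{-1}\F^\T\big)\bPhi_t
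=\gamma\,\bPhi_t^\T\wt\A^{-1}\bPhi_t\succeq\mb0 .
\]
The hypothesis says that $\A_t-\wt\A\preceq\eps\A_t$, so
$\wt\A^{-1}\preceq\A_t^{-1}/(1-\eps)$. Eq.~\ref{eq:goal} now follows from
$\bPhi_t^\T\A_t^{-1}\bPhi_t=\K_t(\K_t+\gamma\I)^{-1}\preceq\I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
(a) Let $\theta=\eps/(4r)$. As functions of the current weights, define
\[
\Y=\sum_i(1-b_i)\bP_i,
\qquad
\G_i=\I+\theta(1-b_i)\bP_i,
\qquad
\bH=\sum_i\log\G_i .
\]
The logarithms exist because $\|\G_i-\I\|\le|\theta|r\le1/2$. Initially
$\bH=\mb0$, so $\Tr e^{\bH}=n$.

\emph{The potential is a supermartingale.}
Condition on the past before a move, which determines the index $i$ to be
changed, and mark the values after the move by a prime. The matrices $\G_i$ and
$\G_i'$ are polynomials in $\bP_i$, so they commute, and
\[
e^{\bH'-\bH}=\exp(\log\G_i'-\log\G_i)=\G_i'\G_i^{-1}.
\]
This matrix has conditional mean $\I$, because $\G_i'$ is affine in $b_i'$ and
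$b_i'$ has conditional mean $b_i$. By Prop.~\ref{prop:gt},
\[
\E\big[\Tr e^{\bH'}\mid\text{past}\big]
\le\Tr\Big(e^{\bH}\,\E\big[e^{\bH'-\bH}\mid\text{past}\big]\Big)
=\Tr e^{\bH}.
\]
Hence $\E\Tr e^{\bH}\le n$ at the end of the process.

\emph{A large error forces a large potential.}
Since $\bP_i^2\preceq\|\bP_i\|\bP_i$ and $|1-b_i|\le1+b_i$,
\[
\sum_i(1-b_i)^2\bP_i^2
\preceq r\sum_i(1+b_i)\bP_i
=r\Big(2\sum_i\bP_i-\Y\Big)
\preceq r(2\I-\Y).
\]
Apply $\log(1+x)\ge x-x^2$, valid for $|x|\le1/2$, to the eigenvalues of each
$\G_i-\I$ and sum over $i$. This gives
\begin{equation}\label{eq:lower}
\bH\succeq\theta\Y-\theta^2r(2\I-\Y)=(\theta+\theta^2r)\Y-2\theta^2r\,\I .
\end{equation}
If $\lambda_{\max}(\Y)\ge\eps$, then
$\lambda_{\max}(\bH)\ge\theta\eps-2\theta^2r=\eps^2/(8r)$, and so
$\Tr e^{\bH}\ge e^{\eps^2/(8r)}$. Markov's inequality proves (a).

(b) A move changes at most one factor of $\prod_i(1+c_ib_i)$ and preserves its
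conditional mean. The product is therefore a martingale, and its mean is
$\prod_i(1+c_i)\le\exp(\sum_ic_i)$.
\end{proof}

\paragraph{Remark}
Although we do not need it, the same proof bounds the other tail. With
$\theta=-\eps/(6r)$, Eq.~\ref{eq:lower} shows that
$\lambda_{\min}(\Y)\le-\eps$ forces
$\lambda_{\max}(\bH)\ge|\theta|\eps-3\theta^2r=\eps^2/(12r)$. Stopping the
process at the first violation, we find that $\|\Y\|$ ever reaches $\eps$ with
probability at most $2ne^{-\eps^2/(12r)}$, whatever the number of moves. This is
the guarantee for the games of \cite[Thm.~3.1]{pachocki} and
\cite[Thm.~3.1]{kyng}.

\section{Proof of Theorems~\ref{thm:oracle} and~\ref{thm:estimate}}
\label{app:main}

Both theorems follow from one statement, in which the estimates are allowed to
fail. An undefined estimate counts as inaccurate.

\begin{proposition}\label{prop:core}
Run Alg.~\ref{alg:ink} with arbitrary estimates and a budget satisfying
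Eq.~\ref{eq:budget}. With probability at least $1-\delta$,
Eqs.~\ref{eq:goal} and~\ref{eq:size} hold at every $t\in[n]$ for which the
estimates of steps $1,\dots,t$ are all accurate.
\end{proposition}

\begin{proof}
Fix $t$, let $r=\alpha\beta d_n/\q$, and give weight $1$ to the columns that
have not yet arrived. Follow $(b_1,\dots,b_t)$ one coin at a time until the end
of step $t$. If inaccurate estimates are received before then, freeze the
weights at that moment. Each coin changes one weight and preserves its mean,
since $(b_i+1)\cdot b_i/(b_i+1)=b_i$.

Suppose that a coin is tossed for column $i$ at a step $s\le t$, before any
freezing. Then $\wt p_{i,s}$ is the minimum of $1$ and of the ratios
$\wt\tau_{i,s'}/\wt d_{s'}$ for $i\le s'\le s$. By accuracy and the
monotonicity noted after Eq.~\ref{eq:feature}, each of these numbers is at
least $\tau_{i,t}/(\alpha\beta d_n)$. The loop condition therefore gives
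\[
1\le b_i\le\frac1{\q\,\wt p_{i,s}}\le\frac r{\tau_{i,t}} .
\]
In particular, the number of coins is bounded by a deterministic constant, and
padding with idle moves yields a reweighting process. Moreover, the new weight
$b_i'\in\{0,b_i+1\}$ satisfies $|1-b_i'|\le b_i\le r/\tau_{i,t}$. So
Lem.~\ref{lem:conc}(a) applies to the matrices $\bP_i$ of
Lem.~\ref{lem:reduce}. Let $\mb b$ be the final value of the process, and let
$\mathcal E_t$ be the event that the estimates of steps $1,\dots,t$ are
accurate. On $\mathcal E_t$, the vector $\mb b$ holds the algorithm's actual
weights after step $t$.

\emph{Approximation accuracy.}
By Lem.~\ref{lem:reduce}, Lem.~\ref{lem:conc}(a) and Eq.~\ref{eq:budget},
\[
\Prob(\mathcal E_t\text{ holds and Eq.~\ref{eq:goal} fails})
\le ne^{-\eps^2/(8r)}
\le n\Big(\frac{\delta}{4n}\Big)^2
\le\frac{\delta}{2n}.
\]

\emph{Dictionary size.}
Let $c_i=7\q\,\tau_{i,t}/d_t$, so that $\sum_ic_i=7\q$. On $\mathcal E_t$, each
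retained column has left its loop with
$1<\q\,\wt p_{i,t}b_i\le\q\,\tau_{i,t}b_i/d_t$. Hence
$8^{Q_t}\le\prod_i(1+c_ib_i)$ on $\mathcal E_t$. By Lem.~\ref{lem:conc}(b) and
Markov's inequality, the product exceeds $e^{7\q}\cdot2n/\delta$ with
probability at most $\delta/(2n)$. Since $\log8>2$,
\[
\Prob(\mathcal E_t\text{ holds and Eq.~\ref{eq:size} fails})
\le\frac{\delta}{2n}.
\]
A union bound over $t\in[n]$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
An oracle is always accurate, so Prop.~\ref{prop:core} gives
Eqs.~\ref{eq:goal} and~\ref{eq:size} for all $t$. Under Eq.~\ref{eq:nondeg},
the right side of Eq.~\ref{eq:size} is at most $\frac72\q+\frac92\q=8\q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimate}]
Work on the event of Prop.~\ref{prop:core}. Suppose that the estimates of steps
$1,\dots,t$ are accurate, which is vacuous for $t=0$. Then $\aK_t$ satisfies
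Eq.~\ref{eq:goal} and $d_t\le\wt d_t\le\beta d_t$. By Lems.~\ref{lem:rls}
and~\ref{lem:deff}, the estimates of step $t+1$ are accurate too. By induction
all estimates are accurate, so Eqs.~\ref{eq:goal} and~\ref{eq:size} hold for
all $t$. As above, Eq.~\ref{eq:nondeg} then gives $Q_t\le8\q$.

For the complexity, let $Q=1+\max_tQ_t$, which is $\mathcal O(\q)$ under
Eq.~\ref{eq:nondeg}. Store the columns of $\K_t$ indexed by $\mathcal I_t$. By
symmetry, their next entries can be read from $\bk_{t+1}$. Represent $\aK_t$ as
$\F\F^\T$ with $\F=\K_t\bS_t(\bS_t^\T\K_t\bS_t+\gamma\I)^{-1/2}$. Computing $\F$
and $(\F^\T\F+\lambda\I)^{-1}$ for $\lambda\in\{\gamma,\alpha\gamma\}$ takes
$\mathcal O(nQ^2+Q^3)$ time. After that, Eq.~\ref{eq:wood} solves a system in
$\aK_t+\lambda\I$ in $\mathcal O(nQ)$ time. Block elimination reduces a system
in $\bK_{t+1}+\alpha\gamma\I$ to two such systems. The estimators need
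$\mathcal O(Q)$ solves per step, so the $n$ steps take
$\mathcal O(n^2Q^2+nQ^3)$ time and $\mathcal O(nQ)$ space.
\end{proof}

\section{Proofs of the lemmas of Section~\ref{sec:estimate}}\label{app:estimate}

Let $\mb M$ be a symmetric matrix with
$\mb0\preceq\K_s-\mb M\preceq\frac{\gamma}{1-\eps}\I=(\alpha-1)\gamma\I$. We
claim that for every $\bphi\in\R^n$, with $\mb k=\bPhi_s^\T\bphi$,
\begin{equation}\label{eq:sandwich}
\gamma\,\bphi^\T\A_s^{-1}\bphi
\le\bphi^\T\bphi-\mb k^\T(\mb M+\alpha\gamma\I)^{-1}\mb k
\le\alpha\gamma\,\bphi^\T\A_s^{-1}\bphi .
\end{equation}
Indeed, $\K_s+\gamma\I\preceq\mb M+\alpha\gamma\I\preceq\K_s+\alpha\gamma\I$.
The middle expression thus lies between $g(\gamma)$ and $g(\alpha\gamma)$,
where by Eq.~\ref{eq:wood}
\[
g(\lambda)=\bphi^\T\bphi-\mb k^\T(\K_s+\lambda\I)^{-1}\mb k
=\lambda\,\bphi^\T(\bPhi_s\bPhi_s^\T+\lambda\I)^{-1}\bphi .
\]
The claim follows because $\bPhi_s\bPhi_s^\T+\alpha\gamma\I\succeq\A_s$.

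\begin{proof}[Proof of Lemma~\ref{lem:rls}]
The matrix $\K_{t+1}-\bK_{t+1}$ is $\K_t-\aK_t$ padded with zeros. Apply
Eq.~\ref{eq:sandwich} with $s=t+1$, $\mb M=\bK_{t+1}$ and $\bphi=\bphi_i$, and
divide by $\alpha\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deff}]
Write $\bphi=\bphi_{t+1}$, $x=\bphi^\T\A_t^{-1}\bphi$ and
$y=\gamma\,\bphi^\T\A_t^{-2}\bphi$. Since $\A_t\preceq(1+\rho)\gamma\I$, we have
$x\le(1+\rho)y$. Eq.~\ref{eq:feature} and the Sherman--Morrison formula give
\[
d_{t+1}-d_t=\gamma\Tr(\A_t^{-1}-\A_{t+1}^{-1})=\frac{y}{1+x}.
\]
Eq.~\ref{eq:sandwich} with $s=t$ and $\mb M=\aK_t$ gives
$\gamma x\le u_t\le\alpha\gamma x$. To bound $v_t$, note that the matrix
\[
(\aK_t+\gamma\I)^{-1}(\K_t+\gamma\I)=\I+(\aK_t+\gamma\I)^{-1}(\K_t-\aK_t)
\]
has norm at most $1+1/(1-\eps)\le2/(1-\eps)$. Hence, by Eq.~\ref{eq:push},
\[
0\le v_t\le\big\|(\K_t+\gamma\I)^{-1}\bk_{t+1}\big\|^2
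=\big\|\bPhi_t^\T\A_t^{-1}\bphi\big\|^2=x-y .
\]
The numerator and denominator of $\wt\Delta_t$ therefore satisfy
\[
\gamma y\le u_t-\gamma v_t\le\alpha(1+\rho)\gamma y,
\qquad
\gamma(1+x)\le\gamma+u_t\le\alpha\gamma(1+x).
\]
Dividing, and multiplying by $\alpha$, we obtain
$\frac{y}{1+x}\le\alpha\wt\Delta_t\le\alpha^2(1+\rho)\frac{y}{1+x}$.
\end{proof}

\end{document}
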